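# Undecidability of Local Stability for $\dot x=A\sin x$ and for Pendulums with Many Links under PD Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that local stability is undecidable for two families of trigonometric differential equations in which the nonlinearity is fixed and the only input is a rational matrix. There is a (very large) integer $N$ such that, for each $n\ge N$, no algorithm decides local asymptotic stability, or stability in the sense of Lyapunov, of the origin of $\dot x=A\sin x$ in $\mathbb R^n$. The same holds for each vertical posture of any fixed, fully actuated planar pendulum with $n\ge N$ links and rational parameters under proportional-derivative control. Here the derivative gain is any fixed rational positive definite matrix, and the input is the proportional gain, a full and possibly nonsymmetric matrix. In both families the stable instances are not even recursively enumerable. For the pendulum, asymmetry is essential. With symmetric gains, local asymptotic stability is decidable. It can then be tested in polynomial time for the upright posture, and it is strongly NP-hard when the pendulum and its posture are part of the input.

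## I. Introduction

Trigonometric differential equations enter control theory largely through mechanics. The joints of a robot arm rotate, so its equations of motion involve sines and cosines of the joint angles [12]. A standard way to hold an arm in place is proportional-derivative (PD) feedback, in which the motor torques are linear in the angles and velocities. The nonlinear terms of the closed loop are then dictated by the hardware, and the designer chooses only the gains.

Ahmadi, Majumdar and Tedrake [1] proved that local asymptotic stability is strongly NP-hard for trigonometric vector fields of degree four, and they gave robotics as a motivation. Their hard instances are not derived from a mechanical system, however: the clauses of a Boolean formula are written into the nonlinear terms. This suggests a question that we have not seen raised. *Is local stability still hard to decide when the machine is fixed and the only input is a linear gain?*

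For general vector fields, much more than NP-hardness is now known about Arnold's question of whether stability is decidable [2]. Da Costa and Doria [6] proved undecidability for vector fields built from elementary functions. Korda [7] recently proved that Lyapunov stability is undecidable for homogeneous polynomial vector fields. Shevchenko, Liu and Liu [15] proved the same for asymptotic stability, and obtained degree three for both notions. These results also encode the instance in the nonlinearity. We show that undecidability persists when that freedom is removed.

There are two obstacles. First, a linear gain gives us control of only finitely many Taylor coefficients of the dynamics on a center manifold. We therefore need instances for which *both* answers survive all higher order terms. The theorems of [7], [15] just quoted do not assert this, so we construct such instances directly from Hilbert's tenth problem. As in those papers, we read stability from averages of a radial growth rate. We round real points to integer points with a device of Richardson [14].

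Second, the Taylor coefficients must be matched exactly by a rational gain that also stabilizes all remaining modes. Realization of prescribed dynamics on invariant manifolds has a long history; see Poláčik [13] for finite jets in parabolic equations and Vakulenko [18] for structurally stable dynamics in dissipative systems. Our approach is to prescribe the manifold first, with coordinate functions that span all odd polynomials up to the required degree. As in Carleman linearization [4], any odd torque is then a *linear* function of the state on that manifold, up to that degree. Finding the gain becomes linear algebra.

Section II collects preliminaries, and Section III constructs the hard instances. Sections IV and V prove the following about local asymptotic stability, where $N$ is an absolute constant and all data are rational.

- It is undecidable for $\dot x=A\sin x$ in each dimension $n\ge N$.
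- It is undecidable for each vertical posture of each fully actuated planar pendulum with $n\ge N$ links and fixed positive definite derivative gain, with the proportional gain matrix as input.
- If the proportional gain is also symmetric, the pendulum problem is decidable for all $n$. It is in P for the upright posture, and strongly NP-hard over all pendulums and vertical postures.

The first two statements also hold for Lyapunov stability, and in both cases the stable instances are not recursively enumerable. Consequently, every sound family of finite, machine-checkable stability certificates misses some stabilizing gain. This includes sum of squares hierarchies, however large the programs are allowed to be. The constant $N$ is very large and we do not estimate it. The hard instances have eigenvalues on the imaginary axis, as they must.

## II. A few preliminaries on stability and Diophantine equations

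Norms of vectors are Euclidean, $\partial f$ is the Jacobian of $f$, and $\mathrm i=\sqrt{-1}$. Sines and cubes of vectors are taken componentwise. A map $g$ is *odd* if $g(-y)=-g(y)$.

**Definition 1.** An equilibrium at the origin is *stable in the sense of Lyapunov* if, for each neighborhood of the origin, all trajectories that start close enough to the origin remain in that neighborhood. Otherwise it is *unstable*. It is *locally asymptotically stable* (LAS) if it is stable and attracts all nearby trajectories.

**Definition 2.** A polynomial vector field $F$ with $F(0)=0$ is *$\kappa$-robustly LAS* (resp. *$\kappa$-robustly unstable*) if the origin is LAS (resp. unstable) for every $C^1$ vector field of the form $F(y)+O(\|y\|^{\kappa+1})$.

Both robust properties are preserved when $F$ is multiplied by a positive constant.

We use the following facts from center manifold theory [5, Ch. 1, Theorems 1–3]. Consider an analytic system $\dot y=f_1(y,\zeta)$, $\dot\zeta=f_2(y,\zeta)$ with an equilibrium at the origin. Suppose its linearization is block diagonal, with purely imaginary spectrum in the $y$ block and a Hurwitz $\zeta$ block. Then there is a $C^2$ center manifold $\zeta=h(y)$. If the reduced equation $\dot y=f_1(y,h(y))$ is LAS (resp. unstable), so is the full system. Moreover, if $f_2(y,0)=O(\|y\|^q)$ with $q>1$, then $h(y)=O(\|y\|^q)$.

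**Lemma II.1.** *Let $f$ be an analytic vector field near $0\in\mathbb R^n$ and $F$ a polynomial vector field on $\mathbb R^\nu$, both vanishing at the origin. Suppose that $\partial F(0)$ has purely imaginary spectrum and that $\partial f(0)$ has $n-\nu$ eigenvalues with negative real part. Suppose also that a polynomial map $X$, with $X(0)=0$ and $\partial X(0)$ injective, satisfies*
$$f(X(y))=\partial X(y)F(y)+O(\|y\|^{\kappa+1}),\tag{1}$$
*where $\kappa\ge1$. If $F$ is $\kappa$-robustly LAS (resp. unstable), then the origin is LAS (resp. unstable) for $f$.*

*Proof.* The linear terms of (1) give $\partial f(0)\partial X(0)=\partial X(0)\partial F(0)$. So the range of $\partial X(0)$ is the center subspace of $\partial f(0)$. Let the columns of $E$ be a basis of the stable subspace. Then $x=X(y)+E\zeta$ is a local analytic change of coordinates that makes the linearization block diagonal. By (1), the transformed field satisfies
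$$f_1(y,0)=F(y)+O(\|y\|^{\kappa+1}),\qquad f_2(y,0)=O(\|y\|^{\kappa+1}).$$
Hence $h(y)=O(\|y\|^{\kappa+1})$, and the reduced equation is $\dot y=F(y)+O(\|y\|^{\kappa+1})$. ∎

Our reductions start from the Davis–Putnam–Robinson–Matiyasevich theorem [9], in the following form. There are positive integers $k,\delta$ such that, in the set $\mathcal D$ of integer polynomials in $k$ variables of degree at most $\delta$, those with no root in $\mathbb Z^k$ do not form a recursively enumerable set. We fix such $k$ and $\delta$.

## III. Undecidability that survives higher order terms

**Theorem III.1.** *There are integers $\nu,\kappa$ and an algorithm that assigns to each $P\in\mathcal D$ an odd polynomial vector field $F$ on $\mathbb R^\nu$, of degree $\kappa$ and with integer coefficients, such that:*

*(a) the matrix $J=\partial F(0)$ satisfies $J^2=-I$;*

*(b) if $P$ has no integer root, then $F$ is $\kappa$-robustly LAS;*

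*(c) if $P$ has an integer root, then $F$ is $\kappa$-robustly unstable.*

We use complex coordinates as shorthand. "Polynomial" always means polynomial in the real and imaginary parts.

Let $\|P\|_1$ be the sum of the absolute values of the coefficients of $P$. For $p\in\mathbb R^k$ put
$$\Lambda(p)=(1+2^\delta\delta^2\|P\|_1^2)(1+\|p\|^2)^\delta,\qquad R(p)=3\Lambda(p)(1+\|p\|^2).$$
If $\|p'-p\|\le1$, then
$$\|\nabla P(p')\|\le\delta\|P\|_1(1+\|p\|)^{\delta}\le\sqrt{\Lambda(p)}.\tag{2}$$

Write $\xi=(c,z_0,\dots,z_k)\in\mathbb C^k\times\mathbb C^{k+1}$ and $p=\operatorname{Re}c$. The flow
$$\phi_s(\xi)=(c,\ e^{\mathrm is}z_0,\ e^{\mathrm ip_1s}z_1,\dots,e^{\mathrm ip_ks}z_k)$$
preserves $\|\xi\|$. It is generated by the quadratic vector field $Z(\xi)=(0,\mathrm iz_0,\mathrm ip_1z_1,\dots,\mathrm ip_kz_k)$. Define
$$b=1-4P(p)^2-\Lambda(p)\sum_{j=1}^k|z_j-1|^2,\qquad \omega=1+R(p)^2|z_0-1|^2,$$
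$$\beta=\frac b\omega,\qquad \bar\beta(\xi)=\frac1{4\pi}\int_0^{4\pi}\beta(\phi_s\xi)\,ds.$$

One can think of $z_0$ as a clock. The weight $1/\omega$ concentrates on the instants when the clock reads $1$. For $b$ to be positive at two consecutive such instants, $p$ must be close to an integer root of $P$.

**Lemma III.2.** *If $P$ has no integer root, then $\bar\beta\le0$ everywhere. If $P(a)=0$ with $a\in\mathbb Z^k$, then $\bar\beta>0$ on the closed orbit*
$$\mathcal C=\{(a,e^{\mathrm is},e^{\mathrm ia_1s},\dots,e^{\mathrm ia_ks}):s\in\mathbb R\}.$$

*Proof.* Suppose there is no integer root, and let $\Delta=\operatorname{dist}(p,\mathbb Z^k)$. For each $j\ge1$,
$$|z_j-1|^2+|e^{2\pi\mathrm ip_j}z_j-1|^2\ge\tfrac12|1-e^{-2\pi\mathrm ip_j}|^2=2\sin^2(\pi p_j)\ge8\operatorname{dist}(p_j,\mathbb Z)^2.$$
Therefore
$$b(\xi)+b(\phi_{2\pi}\xi)\le2-8P(p)^2-8\Lambda\Delta^2.$$
If $\Lambda\Delta^2\ge1/4$, the right side is nonpositive. Otherwise $\Delta<1/2$. Since $|P|\ge1$ at the nearest integer point, (2) then gives $|P(p)|\ge1-\sqrt\Lambda\,\Delta>1/2$, and the right side is again nonpositive. As $\omega\circ\phi_{2\pi}=\omega$,
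$$4\pi\bar\beta(\xi)=\int_0^{2\pi}\frac{b(\phi_s\xi)+b(\phi_{s+2\pi}\xi)}{\omega(\phi_s\xi)}\,ds\le0.$$

Now let $P(a)=0$. On $\mathcal C$ we have $|z_j-1|\le|a_j||z_0-1|$ and $|z_0-1|^2/\omega\le R^{-2}$. The mean of $1/\omega=1/(1+4R^2\sin^2(s/2))$ over a period is $(1+4R^2)^{-1/2}$. Hence, on $\mathcal C$,
$$\bar\beta\ge\frac1{\sqrt{1+4R^2}}-\frac{\Lambda\|a\|^2}{R^2}>\frac1{3R}-\frac1{3R}=0.\qquad∎$$

We next turn $\bar\beta$ into the growth rate of a homogeneous function. Let $y=(w,y')\in\mathbb C\times\mathbb C^{2k+1}$, a space of real dimension $\nu=4k+4$. Where $w\ne0$, put $\xi=y'/w$, so that $1+\|\xi\|^2=\|y\|^2/|w|^2$. Set $r=3\delta+6$ and $d=10\delta+21$, and define
$$G(y)=|w|^{2d}\Big(b(\xi)\,y+\big(0,\ w\,(1+\|\xi\|^2)^r\omega(\xi)Z(\xi)\big)\Big).$$

We have $\deg b\le2\delta+2$ and $\deg\omega\le4\delta+6$, so both $b$ and $(1+\|\xi\|^2)^r\omega Z$ have degree less than $d$. Since $\xi=y'\bar w/|w|^2$, the field $G$ is a polynomial in $y$ with integer coefficients. It is homogeneous of degree $2d+1$ and vanishes where $w=0$. Along its trajectories with $w\ne0$,
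$$\dot w=|w|^{2d}b\,w,\qquad \dot\xi=|w|^{2d}(1+\|\xi\|^2)^r\omega Z.\tag{3}$$

**Lemma III.3.** *There is a positive $C^1$ function $V$ on $\{y\ne0\}$, with $V(\lambda y)=|\lambda|V(y)$ for all complex $\lambda\ne0$, such that*
$$\langle\nabla\log V,G\rangle=|w|^{2d}\omega(\xi)\bar\beta(\xi).$$
*The right side is read as zero where $w=0$.*

*Proof.* Let
$$\Phi(\xi)=\int_0^{4\pi}\Big(1-\frac s{4\pi}\Big)\beta(\phi_s\xi)\,ds.$$
Integration by parts gives $\langle\nabla\Phi,Z\rangle=\bar\beta-\beta$.

Since $\omega\ge1$, we have $|\beta|\le|b|$ and $\|\nabla\beta\|\le\|\nabla b\|+|b|\|\nabla\omega\|$. Also $\|\partial\phi_s(\xi)\|\le1+4\pi\|\xi\|$ for $0\le s\le4\pi$. The degree bounds above therefore give
$$|\Phi|+\|\nabla\Phi\|=O\big((1+\|\xi\|^2)^{3\delta+4}\big).$$
So $\psi=\Phi/(1+\|\xi\|^2)^r$ and its gradient in $\xi$ are $O((1+\|\xi\|^2)^{-2})$.

Now view $\psi$ as a function of $y$. The Jacobian of $y\mapsto\xi$ has norm at most $2\|y\|/|w|^2$, so
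$$\psi=O(|w|^4/\|y\|^4),\qquad \nabla_y\psi=O(|w|^2/\|y\|^3).$$
Thus $\psi$, extended by zero where $w=0$, is $C^1$ on $\{y\ne0\}$.

Put $V=\|y\|e^{\psi}$. Along (3), $\|\xi\|$ is constant. Hence $\log\|y\|$ has derivative $|w|^{2d}b$, and $\psi$ has derivative $|w|^{2d}\omega(\bar\beta-\beta)$. Their sum is $|w|^{2d}\omega\bar\beta$. ∎

*Proof of Theorem III.1.* Let $\kappa=2d+3$ and
$$F(y)=\mathrm iy+G(y)-\|y\|^{2d+2}y.$$
This field is odd and satisfies (a). Consider any $C^1$ field $F(y)+O(\|y\|^{2d+4})$. The function $V$ is comparable to $\|y\|$ and is constant along $\dot y=\mathrm iy$. By homogeneity, $\langle\nabla\log V,y\rangle=1$ and $\nabla\log V=O(1/\|y\|)$. So along the perturbed field,
$$\dot V/V=|w|^{2d}\omega\bar\beta-\|y\|^{2d+2}+O(\|y\|^{2d+3}).\tag{4}$$

If $P$ has no integer root, then (4) is negative for small $y\ne0$ by Lemma III.2. Thus $V^2$ is a strict Lyapunov function, which proves (b).

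Now let $P(a)=0$ with $a\in\mathbb Z^k$. For $z_0\ne0$ define
$$e_1(\xi)=(c-a,\ |z_0|^2-1),\qquad e_2(\xi)=(z_jz_0^{-a_j}-1)_{j=1}^k.$$
These maps vanish simultaneously exactly on $\mathcal C$. Along $Z$, the map $e_1$ is constant, and the $j$th component of $e_2$ has derivative $\mathrm i(p_j-a_j)z_jz_0^{-a_j}$. Choose $0<\eta<1$ so small that $\bar\beta>0$ on the compact tube $\mathcal T=\{\|e_1\|+\|e_2\|\le\eta\}$.

On the cone $\{w\ne0,\ \xi\in\mathcal T\}$, the quantities $|w|$, $\|y\|$ and $V$ are comparable. The first and last terms of $F$ do not move $\xi$, and the perturbation changes $\dot\xi$ in (3) by $O(V^{2d+3})$. Hence there is a constant $C$ such that, on this cone and for small $V$,
$$\dot V\ge V^{2d+1}/C,\qquad \|\dot e_1\|\le CV^{2d+3},\qquad \|\dot e_2\|\le C\big(V^{2d}\|e_1\|+V^{2d+3}\big).$$

Take a trajectory that starts with $\xi\in\mathcal C$. While these bounds apply, we may use $V$ as the independent variable. From $\|de_1/dV\|\le C^2V^2$ we get $\|e_1\|\le C^2V^3$. Then $\|de_2/dV\|\le C^2(C^2+1)V^2$. So $\|e_1\|+\|e_2\|\le C'V^3$, with $C'$ independent of the starting point.

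Fix $V_*>0$ so small that the bounds apply for $V\le V_*$ and $C'V_*^3<\eta$. The trajectory cannot leave the cone while $V\le V_*$. It therefore reaches $V=V_*$ in finite time, however small the initial value of $V$ is. This proves (c). ∎

## IV. Complexity of deciding stability of trigonometric vector fields of degree one

With $\nu,\kappa$ as in Theorem III.1, let $\mathcal P$ be the space of odd polynomials on $\mathbb R^\nu$ of degree at most $\kappa$. Put
$$\mu=\dim\mathcal P,\qquad N=2\mu-\nu.$$

**Theorem IV.1.** *Fix $n\ge N$. There is an algorithm that assigns to each $P\in\mathcal D$ a matrix $A\in\mathbb Q^{n\times n}$ with spectrum $\{\mathrm i,-\mathrm i,-1\}$, such that the origin of*
$$\dot x=A\sin x$$
*is LAS if $P$ has no integer root and unstable otherwise. Hence the set of rational $A$ for which the origin is LAS is not recursively enumerable, and neither is the set for which it is stable in the sense of Lyapunov.*

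Let $v(y)$ be the vector of the $\mu$ monomials in $\mathcal P$, beginning with $y_1,\dots,y_\nu$. For an odd analytic map $g$ on $\mathbb R^\nu$, define its coefficient matrix $[g]$ by
$$g(y)=[g]\,v(y)+O(\|y\|^{\kappa+1}).$$
For a matrix $S$ with $\mu$ columns, write $S=(S_1\ \ S_+)$, where $S_1$ consists of the first $\nu$ columns. Thus $[g]_1=\partial g(0)$.

Given $F$ from Theorem III.1, let $\mathcal Lg=\partial g\,F$. This map is again odd, and
$$[\mathcal Lg]=[g]L,\qquad [\mathcal Lg]_1=[g]_1J,\qquad\text{where }L=[\mathcal Lv].$$
The matrix $L$ is block triangular with respect to degree. Its diagonal block in degree $j$ represents $g\mapsto\partial g\,Jy$ on forms of degree $j$. Each eigenvalue of this block is a sum of $j$ terms $\pm\mathrm i$, which is nonzero because $j$ is odd. So $L$ is invertible.

**Lemma IV.2.** *Let $n\ge N$, and let $W\in\mathbb Q^{n\times n}$ have nonzero leading principal minor of order $\mu$. One can compute $\Theta\in\mathcal P^n$ with integer coefficients such that the $n\times N$ matrix $\big(W[\Theta]\ \ [\Theta^3]_+\big)$ has rank $N$.*

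*Proof.* Every odd monomial of degree at least three is a product of three odd monomials, and
$$24abc=(a+b+c)^3-(a+b-c)^3-(a-b+c)^3+(a-b-c)^3.$$
So the rows $[\vartheta^3]_+$, for $\vartheta\in\mathcal P$ with integer coefficients, span $\mathbb R^{\mu-\nu}$. Choose $\vartheta_{\mu+1},\dots,\vartheta_N$ for which these rows form a basis. Let $\vartheta_1,\dots,\vartheta_\mu$ be the entries of $v$. Set $\Theta_j=t_j\vartheta_j$ for $j\le N$ and $\Theta_j=0$ for $j>N$.

The determinant of the first $N$ rows of our matrix is a polynomial in $t$. We compute its coefficient of
$$t_1\cdots t_\mu\,(t_{\mu+1}\cdots t_N)^3$$
by Laplace expansion along the last $\mu-\nu$ columns. In those columns, row $j$ is $t_j^3$ times a constant row. So only the minor on rows $\mu+1,\dots,N$ can contribute, and it is a nonzero multiple of $(t_{\mu+1}\cdots t_N)^3$.

The complementary minor consists of the first $\mu$ rows of $W[\Theta]$. Setting $t_j=0$ for $j>\mu$ shows that its coefficient of $t_1\cdots t_\mu$ is the leading principal minor of $W$ of order $\mu$. The determinant is therefore a nonzero polynomial, and a search finds an integer $t$ at which it does not vanish. ∎

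**Lemma IV.3.** *Let $S,T\in\mathbb Q^{n\times\mu}$ satisfy $T_1=S_1J$ and $\operatorname{rank}(S\ \ T)=N$. One can compute a rational matrix $A$ with $AS=T$ and characteristic polynomial $(\lambda^2+1)^{\nu/2}(\lambda+1)^{n-\nu}$.*

*Proof.* The columns of $T_1$ lie in the range of $S_1$, so the $N$ columns of $(S_1\ \ S_+\ \ T_+)$ are independent. Complete them to a basis of $\mathbb Q^n$ with the columns of a matrix $E$, and define
$$AS_1=S_1J,\qquad AS_+=T_+,\qquad AT_+=-S_+-2T_+,\qquad AE=-E.$$
Then $AS=T$. In this basis $A$ is block diagonal, with blocks $J$, $\begin{pmatrix}0&-I\\ I&-2I\end{pmatrix}$ and $-I$. ∎

*Proof of Theorem IV.1.* Compute $F$ from $P$ by Theorem III.1, and take $\Theta$ from Lemma IV.2 with $W=I$. For rational $\epsilon>0$, consider the rational matrices
$$S=\epsilon^{-1}[\sin(\epsilon\Theta)]=[\Theta]-\tfrac{\epsilon^2}6[\Theta^3]+O(\epsilon^4),\qquad T=[\mathcal L\Theta]=[\Theta]L.$$
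They satisfy $S_1=[\Theta]_1$ and $T_1=S_1J$. Since $L$ is invertible, $(S\ \ T)$ has the same column space as
$$\big([\Theta]\ \ \ \epsilon^{-2}(S-[\Theta])_+\big).$$
As $\epsilon\to0$, this matrix tends to $\big([\Theta]\ \ -\tfrac16[\Theta^3]_+\big)$, which has rank $N$. So trying $\epsilon=1,\frac12,\frac14,\dots$ finds a value at which $(S\ \ T)$ has rank $N$.

Let $A$ be given by Lemma IV.3. The identity $AS=T$ says that
$$A\sin(\epsilon\Theta(y))=\epsilon\,\partial\Theta(y)F(y)+O(\|y\|^{\kappa+1}).$$
This is (1) with $X=\epsilon\Theta$. The matrix $\partial X(0)=\epsilon[\Theta]_1$ is injective, and $A$ has the eigenvalue $-1$ with multiplicity $n-\nu$. Lemma II.1 and Theorem III.1 now give the stated alternative. An enumeration of either set of stable matrices would enumerate the polynomials in $\mathcal D$ with no integer root, which is impossible. ∎

## V. Complexity of deciding stability of a pendulum under PD control

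Consider a planar chain of $n$ links attached to a fixed pivot, under gravity $g>0$. Link $i$ has length $l_i>0$ and carries a mass $m_i>0$ at its far end. A *vertical posture* is a choice of signs, with $s_i=1$ if link $i$ points up and $s_i=-1$ if it points down. Let $\theta_i$ be the angle by which link $i$ deviates from that direction, and put
$$M_{ij}=s_is_jl_il_j\sum_{h\ge\max(i,j)}m_h,\qquad \gamma_i=s_i\,g\,l_i\sum_{h\ge i}m_h,\qquad \Gamma=\operatorname{diag}(\gamma_i).$$
The kinetic energy is $\frac12\sum_{i,j}M_{ij}\cos(\theta_i-\theta_j)\dot\theta_i\dot\theta_j$, and the potential energy is $\sum_i\gamma_i\cos\theta_i$. Note that $M\succ0$ and that every $\gamma_i$ is nonzero.

With a motor at each joint and PD feedback, the manipulator equations are
$$\mathcal I(\theta,\dot\theta,\ddot\theta)-\Gamma\sin\theta=-K\theta-D\dot\theta,\tag{5}$$
where
$$\mathcal I_i=\sum_jM_{ij}\big(\cos(\theta_i-\theta_j)\ddot\theta_j+\sin(\theta_i-\theta_j)\dot\theta_j^2\big).$$
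All parameters and gains are rational, and $D$ is symmetric positive definite. Stability refers to the equilibrium $\theta=\dot\theta=0$. Expressing the feedback in the joint angles $\theta_i-\theta_{i-1}$ changes $K$ and $D$ by a fixed unimodular congruence, which preserves rationality, symmetry and definiteness.

**Theorem V.1.** *Fix a pendulum with $n\ge N$ links, a vertical posture, a derivative gain $D\succ0$, and a rational $\rho>0$. There is an algorithm that assigns to each $P\in\mathcal D$ a gain $K\in\mathbb Q^{n\times n}$ with $\|K-\Gamma\|<\rho$, such that (5) is LAS if $P$ has no integer root and unstable otherwise. Hence the rational gains for which (5) is LAS are not recursively enumerable, and neither are those for which it is stable in the sense of Lyapunov.*

*Proof.* Compute $F$ from $P$. Take $\Theta$ from Lemma IV.2 with $W=\Gamma^{-1}D$, whose principal minors are all nonzero. We look for small, slow motions $\theta=\epsilon\Theta(y)$ with $\dot y=\epsilon^2F(y)$, and for a gain of the form
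$$K=\Gamma-\epsilon^2DA.$$
For such motions, $\dot\theta=\epsilon^3\mathcal L\Theta$ and $\ddot\theta=\epsilon^5\mathcal L^2\Theta$. The left side of (5) minus its right side is then $\epsilon^3D(Q_\epsilon-A\Theta)$, where
$$Q_\epsilon=\mathcal L\Theta+\epsilon^{-3}D^{-1}\Big(\Gamma\big(\epsilon\Theta-\sin(\epsilon\Theta)\big)+\mathcal I\big(\epsilon\Theta,\epsilon^3\mathcal L\Theta,\epsilon^5\mathcal L^2\Theta\big)\Big).$$

**Matching the coefficients.** The map $Q_\epsilon$ is odd and analytic in $y$. The entries of $[Q_\epsilon]$ are polynomials in $\epsilon$ with rational coefficients. The coefficients of the inertial term $\mathcal I$ are $O(\epsilon^5)$, so
$$[Q_0]=[\Theta]L+\tfrac16D^{-1}\Gamma[\Theta^3].$$
Thus $[Q_0]_1=[\Theta]_1J$. Column operations, followed by left multiplication by $W$, give
$$\operatorname{rank}\big([\Theta]\ \ [Q_0]\big)=\operatorname{rank}\big(W[\Theta]\ \ [\Theta^3]_+\big)=N.$$
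Lemma IV.3 provides a matrix $A_0$ with $A_0[\Theta]=[Q_0]$. The matrix $[\Theta]$ has full column rank, so it has a rational left inverse $H$. We take $A$ to be
$$A_\epsilon=A_0+([Q_\epsilon]-[Q_0])H.$$
Then $A_\epsilon\to A_0$ as $\epsilon\to0$, and $A_\epsilon[\Theta]=[Q_\epsilon]$ exactly. Hence our motions satisfy (5) up to an error $O(\|y\|^{\kappa+1})$.

The mass matrix is invertible near $\theta=0$, so (5) defines an analytic vector field in $(\theta,\dot\theta)$. For each $\epsilon>0$, this field satisfies (1) with $\epsilon^2F$ in place of $F$ and with
$$X=(\epsilon\Theta,\ \epsilon^3\mathcal L\Theta).$$
The derivative $\partial X(0)$ is injective because $[\Theta]_1$ is.

**The remaining modes.** The eigenvalues of the linearization of (5) are the roots of
$$\chi_\epsilon(\lambda)=\det(\lambda^2M+\lambda D-\epsilon^2DA_\epsilon).$$
As $\epsilon\to0$, this polynomial tends to $\lambda^n\det(\lambda M+D)$. So $n$ of its roots tend to the eigenvalues of $-M^{-1}D$, which are negative. Moreover,
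$$\epsilon^{-2n}\chi_\epsilon(\epsilon^2\sigma)=\det(\epsilon^2\sigma^2M+\sigma D-DA_\epsilon)\longrightarrow\det D\,\det(\sigma I-A_0)$$
locally uniformly in $\sigma$. The limit has a zero of order $n-\nu$ at $\sigma=-1$. By Rouché's theorem, $\chi_\epsilon$ has $n-\nu$ further roots of the form $\epsilon^2(-1+o(1))$.

Thus, for all small $\epsilon$, the linearization has $2n-\nu$ eigenvalues with negative real part, and $\|K-\Gamma\|<\rho$. Both conditions can be checked exactly for rational $\epsilon$, so a search finds a suitable value. Lemma II.1 and Theorem III.1 complete the proof. ∎

The gains in Theorem V.1 can be arbitrarily close to the symmetric matrix $\Gamma$. For exactly symmetric gains the situation is different, because the classical energy argument for PD control [16] applies.

**Theorem V.2.** *For symmetric $K$, local asymptotic stability of (5) is:*

*(a) decidable, with the pendulum, the posture and the gains all part of the input;*

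*(b) equivalent to $K\succeq\Gamma$ when all links point up, and hence decidable in polynomial time in that case;*

*(c) strongly NP-hard when the pendulum and the posture are part of the input, even for $D=I$.*

*Proof.* Let
$$U(\theta)=\tfrac12\theta^TK\theta+\sum_i\gamma_i(\cos\theta_i-1).$$

We first show that the origin is an isolated critical point of $U$. Ax's theorem [3] states that if $f_1,\dots,f_q\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, with $q\ge1$, then $\mathbb C(f_1,\dots,f_q,e^{f_1},\dots,e^{f_q})$ has transcendence degree at least $q+1$ over $\mathbb C$.

If the origin were not isolated, the curve selection lemma [8] would give a nonconstant analytic arc with $\theta(0)=0$ and $\Gamma\sin\theta(t)=K\theta(t)$. Choose $f_1,\dots,f_q$ among the functions $\mathrm i\theta_j(t)$ to form a basis of their rational span. Each $\sin\theta_j$ is a linear combination of $f_1,\dots,f_q$. So each $e^{\mathrm i\theta_j}$ is algebraic over $\mathbb C(f_1,\dots,f_q)$, which contradicts Ax's theorem. In particular, a local minimum of $U$ at the origin is automatically strict.

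We next show that (5) is LAS if and only if $U$ has a local minimum at the origin. The sum $\mathcal E$ of $U$ and the kinetic energy satisfies $\dot{\mathcal E}=-\dot\theta^TD\dot\theta$. At a local minimum, $\mathcal E$ is locally positive definite and the equilibrium is isolated, so LaSalle's principle gives LAS. Otherwise there are states at rest, arbitrarily close to the origin, with $\mathcal E<0$. Their trajectories cannot converge to the origin.

(a) Let $U_j$ be the Taylor polynomial of $U$ of degree $2j$. Consider two statements:

1. $U_j(\theta)\ge\|\theta\|^{2j}$ on some neighborhood of the origin.
2. $U_j(\theta)\le-\|\theta\|^{2j}$ at nonzero points arbitrarily close to the origin.

Each is decidable by Tarski's theorem [17]. Since $U-U_j=O(\|\theta\|^{2j+1})$, the first implies a local minimum and the second excludes one.

If the origin is a local minimum, it is strict, and the Łojasiewicz inequality [8] gives $U\ge\|\theta\|^e$ near it for some $e$. If it is not, curve selection gives an analytic arc with $\theta(0)=0$ and $U(\theta(t))\le-t^e$ for some $e$ and all small $t>0$. In either case the corresponding statement holds once $2j>e$. So testing $j=1,2,\dots$ terminates with the correct answer.

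(b) Write
$$U=\tfrac12\theta^T(K-\Gamma)\theta+\sum_i\gamma_i\big(\cos\theta_i-1+\tfrac12\theta_i^2\big).\tag{6}$$
When all $\gamma_i>0$, the sum is nonnegative and is $O(\|\theta\|^4)$. So the origin is a local minimum exactly when $K\succeq\Gamma$.

(c) As in [1], [11], the hardness comes from the sign of a quartic form. Take a graph with at least two vertices, edge set $\mathcal G$ and independence number $\alpha$, and a positive integer $q$ no larger than the number of vertices. By the Motzkin–Straus theorem [10], the form
$$f(y)=(2q-1)\Big(\sum_iy_i^4+2\sum_{\{i,j\}\in\mathcal G}y_i^2y_j^2\Big)-2\|y\|^4$$
has minimum $(2q-1)/\alpha-2$ on the unit sphere. It is therefore positive definite if $\alpha<q$, and it takes negative values if $\alpha\ge q$.

Using $12y_i^2y_j^2=(y_i+y_j)^4+(y_i-y_j)^4-2y_i^4-2y_j^4$, write
$$12f(y)=\sum_{h=1}^nc_h(By)_h^4.$$
Here the $c_h$ are nonzero integers, and the entries of $By$ are distinct forms $y_i$ or $y_i\pm y_j$. Every $y_i^2y_j^2$ has a nonzero coefficient in $f$, so both $y_i+y_j$ and $y_i-y_j$ occur for each $i<j$. Hence $B^TB$ is diagonal and invertible.

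Take $g=1$, unit masses, lengths $l_h=|c_h|/(n-h+1)$ and signs $s_h=\operatorname{sign}c_h$. Then $\gamma_h=c_h$. Let
$$K=\Gamma+\Pi,\qquad \Pi=I-B(B^TB)^{-1}B^T.$$
All numerators and denominators in these data are polynomially bounded. By (6),
$$U=\tfrac12\theta^T\Pi\theta+\tfrac1{24}\sum_hc_h\theta_h^4+O(\|\theta\|^6).$$

If $f(y)<0$ for some $y$, then $U(tBy)<0$ for small $t\ne0$. If $f$ is positive definite, the quartic term is at least a positive multiple of $\|\theta\|^4$ on a conical neighborhood of the range of $B$. The quadratic term is nonnegative there and dominates outside it, so the origin is a local minimum. Thus (5) is LAS if and only if the graph has no independent set of size $q$. ∎

## VI. Conclusions and open problems

The difficulty of deciding local stability does not depend on the freedom to design a nonlinearity. In high enough dimension, one sine per coordinate and a rational matrix make the problem undecidable. So does the proportional gain of any fixed, fully actuated planar pendulum with enough links. For the upright posture, symmetric gains are settled by a semidefiniteness test, while no algorithm handles all gains in any neighborhood of $\Gamma$.

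Our proof uses a motor at every joint and a full gain matrix. We do not know whether undecidability persists for linear state feedback through a single motor. The least number of links for which it occurs is also open. Our method controls trajectories only near the equilibrium, so it does not settle local attractivity, for which a trajectory may leave and later return. Finally, the algorithm in Theorem V.2(a) comes with no bound on its running time, and the exact complexity of the symmetric case remains to be determined.
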